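# On the Shape of Stable Feasible Regions of Programs with Equality Constraints

Claude

*Autonomous unpublished manuscript*

*This paper asks which compact sets can be the feasible region of a program with $k\ge2$ continuous equality constraints in $n$ variables, if the region is to move only slightly under every uniformly small change of the constraint functions. For polyhedra (finite unions of simplices) it gives a complete answer when inequality constraints are also allowed. For equalities alone it gives the answer when the polyhedron has pure dimension $n-k$, and also when $n\le 2k-3$. In pure dimension $n-k$, the polyhedron must carry a rational cycle of full support whose self-linking class vanishes. This can be tested by linear algebra if $k$ is even or $n\le 2k-2$. If $k$ is odd and $n\ge 2k$, testing it is equivalent to Hilbert's tenth problem over the rationals.*

CONSIDER the program

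$$P:\ \text{Maximize } f(x):\ g(x)\le 0,\quad h(x)=0,\quad x\in E^n,$$

in which $g:E^n\to E^m$ and $h:E^n\to E^k$ are continuous. We allow $m=0$, and all our results assume $k\ge2$. The feasible region $\sigma(g,h)$ is taken to be nonempty and compact. As in GREENBERG AND PIERSKALLA [11], $\rho(x,A)$ is the distance from $x$ to $A$, and $\eta_\epsilon(A)=\{x:\rho(x,A)<\epsilon\}$. The unit sphere of $E^{r+1}$ is $S^r$.

Call the system $(g,h)$ *stable* if, for each $\epsilon>0$, all continuous $(g',h')$ close enough to $(g,h)$ in the uniform metric satisfy

$$\sigma(g',h')\subset\eta_\epsilon(\sigma(g,h))\quad\text{and}\quad\sigma(g,h)\subset\eta_\epsilon(\sigma(g',h')).\tag{1}$$

These inclusions are upper and lower semicontinuity (*usc* and *lsc*) under functional perturbation. Reference 11 tests only perturbations that leave the region nonempty. If the region has at least two points this makes no difference: a perturbation that empties it can be cut off so as to spare one point and still clear a neighborhood of another.

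For inequalities alone, EVANS AND GOULD [7] characterized stability under changes of the right-hand side, and Greenberg and Pierskalla showed that the same conditions govern functional perturbation. It follows that the regions of stable inequality systems are exactly the compact sets that are the closures of their interiors; the signed distance serves as a constraint. Greenberg and Pierskalla warned that the passage to functional perturbation may fail for equalities. This suggests a question: *which sets are the feasible regions of stable systems with $k$ equalities?* Without stability there is nothing to ask, since every compact $K$ is the solution set of $\rho(x,K)=0$.

The earlier work known to us mostly takes the equations as given. That persistence of solutions is governed by homotopy classes of maps into $S^{k-1}$ is classical; see DANCER [6] and COFFMAN AND LEBL [5]. FRANEK AND KRČÁL [8, 9] describe the zero sets of the perturbations of a given map by cohomotopy. They show that robust solvability of a given piecewise-linear system is decidable for even $k$, and undecidable in high dimensions for odd $k\ge3$.

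Where the set is given, more has been demanded of the equations. GUDDAT, JONGEN, AND RÜCKMANN [12] show that preserving the topological type under $C^1$ perturbation amounts to a constraint qualification. For equalities this means independent gradients, so the region is a manifold with trivial normal bundle; BOCHNAK AND KUCHARZ [2] study which manifolds so arise. ALBERTI, BALDO, AND ORLANDI [1] construct sphere-valued maps with singularities of prescribed degree, in general at the price of an additional singular set. In our problem the set must be matched exactly, it may be singular, and the degrees are free.

The sections below (1) show that right-hand-side stability places almost no restriction on the region, (2) settle the question for polyhedra when inequalities are allowed, (3) settle it for equalities alone in pure dimension $n-k$, (4) determine how hard that answer is to test, except when $k$ is odd and $n=2k-1$, and (5) treat lower dimensions when $n\le2k-3$. The topological tools are classical. All proofs are in the appendix.

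## RIGHT-HAND-SIDE STABILITY

SUPPOSE FIRST that $m=0$ and that (1) is required only for $h'=h-e$, with $e$ a constant vector.

**THEOREM 1.** *A nonempty compact $K\subset E^n$ is the solution set of $k$ continuous equations that are stable under right-hand-side perturbation if and only if $K$ has empty interior.*

Every further restriction found below is therefore due to functional perturbation.

## MIXED CONSTRAINTS

A SET IS a *stable $k$-region* if it is the feasible region of a stable system with $k$ equalities and any finite number of inequalities. It is a *stable $k$-locus* if this can be achieved with no inequalities.

A *polyhedron* is the union $K$ of a nonempty finite simplicial complex in $E^n$; it need not be convex. Stability is preserved by homeomorphisms of $E^n$. Hence Theorems 2, 3, and 6 also apply to every set that such a homeomorphism carries onto a polyhedron. These include compact smooth submanifolds and compact semialgebraic sets [13].

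A simplex $s$ of $K$ is *principal* if it is a face of no other. We call $K$ *pure* if all its principal simplices have the same dimension. For principal $s$, let $K_s$ be $K$ with the relative interior of $s$ removed.

Suppose $s$ has codimension $c\ge1$ and $x^0$ lies in its relative interior. A *normal disc* at $x^0$ is a closed $c$-disc centered at $x^0$, orthogonal to $s$, with radius less than $\rho(x^0,K_s)$. Its boundary is a *meridian* of $s$. All meridians of $s$ are homotopic in $E^n\setminus K$. A map is *essential* if it is not homotopic to a constant.

**THEOREM 2.** *A polyhedron is a stable $k$-region if and only if the codimension $c$ of each principal simplex satisfies $c\ge k$ and $\pi_{c-1}(S^{k-1})\ne0$. One inequality always suffices.*

For $k=2$ these are the pure polyhedra of dimension $n-2$. For $k=3$ or $4$ they are all polyhedra of dimension at most $n-k$, because $\pi_i(S^2)\ne0$ for $i\ge2$ [14] and $\pi_i(S^3)\cong\pi_i(S^2)$ for $i\ge3$. For larger $k$ there can be gaps.

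*Example.* Let $n=11$ and $k=7$. The groups $\pi_i(S^6)$ are nonzero for $6\le i\le9$, while $\pi_{10}(S^6)=0$ [17]. A stable polyhedral region may thus contain pieces of dimension 4, 3, 2, and 1, but no isolated point.

## EQUALITY CONSTRAINTS ALONE

AN INEQUALITY lets us discard unwanted solutions of the equations, and this makes the condition of Theorem 2 local. Without one, the local choices must fit together on the whole complement of $K$. We use two lemmas. The first is the classical persistence principle in the form we need. The second is a known consequence of the work of SERRE [15] and SULLIVAN [16]. Homology and cohomology have rational coefficients unless otherwise stated.

**LEMMA 1.** *A polyhedron $K$ is a stable $k$-locus if and only if $\dim K<n$ and some continuous $\phi:E^n\setminus K\to S^{k-1}$ is essential on every meridian. In that case a continuous $h$ with zero set $K$ is stable whenever $h/|h|$ is homotopic to $\phi$ and $|h|$ is bounded away from zero near infinity.*

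**LEMMA 2.** *Let $Y$ have the homotopy type of a finite complex, let $r\ge1$, and let $u\in H^r(Y)$ satisfy $u^2=0$. Then some map $Y\to S^r$ pulls the generator of $H^r(S^r)$ back to $tu$, with $t\neq 0$ rational.*

For a polyhedron $K\subset E^n$ and $i\ge1$, Alexander duality gives

$$H^i(E^n\setminus K)\cong H_{n-1-i}(K).$$

Let $u_z\in H^{k-1}(E^n\setminus K)$ correspond to $z\in H_{n-k}(K)$; it measures linking with $z$. Define the *self-linking class*

$$\lambda(z)\in H_{n-2k+1}(K)$$

to be the class corresponding to the cup square $u_z^2$. The map $\lambda$ is quadratic. Since duality is natural, an inclusion $\iota:K\to L$ of polyhedra gives

$$\lambda(\iota_*z)=\iota_*\lambda(z).\tag{2}$$

When $K$ is pure of dimension $n-k$, an element of $H_{n-k}(K)$ is a cycle $z=\sum z_ss$, that is, a weighting of the oriented principal simplices that balances along their faces. For a graph it is a circulation. The value of $u_z$ on a meridian of $s$ is $\pm z_s$. We say $z$ has *full support* if no $z_s$ is zero.

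**THEOREM 3.** *A pure polyhedron of dimension $n-k$ in $E^n$ is a stable $k$-locus if and only if it carries a rational $(n-k)$-cycle $z$ of full support with $\lambda(z)=0$.*

**COROLLARY 3.1.** *Let $k$ be even or $n\le2k-2$. A pure polyhedron of dimension $n-k$ is a stable $k$-locus if and only if each principal simplex occurs in some rational cycle. In particular, a closed smooth submanifold of codimension $k$ is a stable $k$-locus if and only if it is orientable.*

For odd $k$ the answer can depend on how the set lies in $E^n$.

**COROLLARY 3.2.** *Let $k$ be odd, and let $M_1,\dots,M_p$ be disjoint, closed, connected, oriented smooth submanifolds of dimension $k-1$ in $E^{2k-1}$. Let $A$ be the skew-symmetric matrix of their linking numbers. Their union is a stable $k$-locus if and only if $Az=0$ has a solution with no zero component.*

*Example.* Two 2-spheres in $E^5$ with nonzero linking number are not a stable 3-locus, although each of them is one. Three pairwise linked 2-spheres always are, since $z=(A_{23},-A_{13},A_{12})$ solves $Az=0$.

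**COROLLARY 3.3.** *A closed, connected, oriented smooth 4-manifold in $E^7$ with nonzero signature is not a stable 3-locus.*

In this case $\lambda$ is essentially the embedding invariant of BOÉCHAT AND HAEFLIGER [3]. For instance, the complex projective plane in $E^7$ is not a stable 3-locus. In $E^8$ it is a stable 4-locus by Corollary 3.1. Its normal bundle is nontrivial, so no four equations defining it there have independent gradients along it.

For even $k$, nonsingular algebraic sets need only polynomial equations.

**THEOREM 4.** *Let $k$ be even and $n>k$. Let $K\subset E^n$ be a closed orientable smooth submanifold of codimension $k$. Suppose $K$ is the zero set of finitely many polynomials whose Jacobian has rank $k$ along $K$. Then $K$ is the solution set of a stable system of $k$ polynomial equations.*

## RECOGNIZING A STABLE LOCUS

FIX $n\ge k$. The *recognition problem* is to decide whether a given pure simplicial complex of dimension $n-k$ in $E^n$, with rational vertices, is a stable $k$-locus. *Hilbert's tenth problem over the rationals* is to decide whether a given polynomial with integer coefficients, in any number of variables, has a rational zero.

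**THEOREM 5.** (a) *If $k$ is even or $n\le2k-2$, the recognition problem is solvable in polynomial time.*

(b) *If $k$ is odd and $n\ge2k$, it is equivalent to Hilbert's tenth problem over the rationals: there are algorithms that convert an instance of either problem into an instance of the other with the same answer.*

Part (b) already applies to three equations in six variables. The idea of encoding Diophantine equations in maps to even-dimensional spheres is due to ČADEK, KRČÁL, MATOUŠEK, VOKŘÍNEK, AND WAGNER [4], and underlies reference 8. There a map is prescribed on a subcomplex, and the unknowns are integers. Here only the set is prescribed. The equations are then homogeneous, stability requires each unknown to be nonzero, and the problem becomes one over the rationals.

The nonlinearity comes from the singular points of $K$. Suppose $K$ is a disjoint union of closed connected oriented manifolds $M_l$, with weights $z_l$. By (2), the component of $\lambda(z)$ in the homology of $M_l$ vanishes when $z_l=0$. It is therefore $z_l$ times a linear function of $z$, and the equation in Theorem 3 becomes linear.

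For odd $k$ and $n=2k-1$, Theorem 3 still applies, but we have not determined whether its condition is decidable for singular $K$.

## LOCI OF LOWER DIMENSION

BY THEOREM 2, a polyhedral stable $k$-locus has dimension at most $n-k$. To treat smaller dimensions, we replace rational homology by unreduced stable homotopy $\pi^S_*$, which is the homology theory of framed bordism. For a principal simplex $s$, the group $\pi^S_j(K,K_s)$ is the stable homotopy group of spheres in degree $j-\dim s$. The range of dimensions in the next theorem is the one used in references 8 and 9.

**THEOREM 6.** *Let $k\le n\le2k-3$. A polyhedron $K\subset E^n$ is a stable $k$-locus if and only if some element of $\pi^S_{n-k}(K)$ has nonzero image in $\pi^S_{n-k}(K,K_s)$ for every principal simplex $s$.*

In this range the answer depends only on the abstract complex and on $n-k$.

**COROLLARY 6.1.** *For $n\ge9$, every closed smooth surface in $E^n$ is a stable $(n-3)$-locus.*

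*Example.* By Theorem 3, a real projective plane in $E^9$ cannot be defined stably by the expected seven equations. It can be defined stably by six.

We do not know whether every closed connected manifold is a stable locus for some $n$ and $k$. By Theorem 6 it would suffice that the collapse onto a top simplex be nonzero on stable homotopy. That map is nonzero on homology modulo 2, so this is an instance of FREYD's generating hypothesis [10].

## APPENDIX

Three observations about a system with feasible region $K$ will be used repeatedly. In (B) and (C), $K$ is a polyhedron.

**(A)** *If $v=\max\{g_1,\dots,g_m,|h|\}$ is bounded away from zero near infinity, the system is usc.* Indeed, $v$ then has a positive infimum outside $\eta_\epsilon(K)$.

**(B)** *Suppose each relative interior point of each principal simplex is the center of arbitrarily small normal discs $D$ such that $g<0$ on $D$ and $h:\partial D\to E^k\setminus\{0\}$ is essential. Then the system is lsc.*

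Choose finitely many such discs, of radius below $\epsilon/2$, whose centers are $\epsilon/2$-dense in $K$. If $(g',h')$ is close enough to $(g,h)$, then on each disc $g'<0$, and $h'|\partial D$ is linearly homotopic to $h|\partial D$ in $E^k\setminus\{0\}$. An essential map does not extend over $D$ without a zero. So each disc meets $\sigma(g',h')$.

**(C)** *Let $x^0$ be a relative interior point of a principal simplex $s$ of codimension $c$, with $g(x^0)<0$. If the system is lsc, then $c\ge1$ and $h$ is essential on small meridians at $x^0$.*

Near $x^0$ the zero set of $h$ is $s$. If $c=0$, adding a small nonzero constant to $h$ clears a fixed neighborhood of $x^0$, contrary to lsc.

Let $c\ge1$, and suppose $h$ is inessential on small meridians. Take a small neighborhood $B=D'\times D$ of $x^0$, with $D'$ a disc in $s$ and $D$ a normal disc. For $0<t<1$ put $B_t=D'\times tD$ and $\mu_t=\max_{B_t}|h|$. Then $\mu_t\to0$ as $t\to0$.

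The restriction of $h$ to $D'\times t\,\partial D$ is inessential, so it extends over $B_t$ without zeros. After a radial retraction the extension has norm at most $\mu_t$. Together with $h$ on $B\setminus B_t$, it gives a map on $B$ that has no zeros and is within $2\mu_t$ of $h$. Extend its difference from $h$ to $E^n$, with the same bound, by Tietze's theorem. These perturbations clear the fixed neighborhood $B$, again contrary to lsc.

*Proof of Theorem 1.* An interior point of $K$ is not approached by solutions of $h=e$ with $e\ne0$. This proves necessity.

For sufficiency, define a curve $\gamma:[0,\infty)\to E^k$ with $\gamma(0)=0$ as follows. Fix a unit vector $a$. For each integer $j$, let $\gamma$ map $[2^j,2^{j+1}]$ continuously onto the shell $\{e:2^j\le|e|\le2^{j+1}\}$, starting at $2^ja$ and ending at $2^{j+1}a$. Such Peano curves exist because the shell is compact, locally connected, and, for $k\ge2$, connected. Then $t/2\le|\gamma(t)|\le2t$, and $\gamma$ is continuous.

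Put $h(x)=\gamma(\rho(x,K))$. Its zero set is $K$, and (A) gives usc. Given $\epsilon>0$, the function
$$x\mapsto\max\{\rho(y,K):|y-x|\le\epsilon/2\}$$
is continuous and positive on $K$, so it is at least some $\tau>0$ there. Hence, for each $x\in K$, the values of $h$ within distance $\epsilon/2$ of $x$ include $\gamma([0,\tau])$. That set contains every $e$ with $|e|\le\tau/2$, which gives lsc.

*Proof of Theorem 2. Necessity.* Add a small positive constant to each $g_i$. Lower semicontinuity shows that the points with $g<0$ are dense in $K$. The relative interior of a principal simplex is open in $K$, so it contains such a point. By (C) there is an essential map $S^{c-1}\to S^{k-1}$, which is the stated condition.

*Sufficiency.* For each principal $s$, choose an essential map $\alpha_s$ from the unit sphere of the normal space of $s$ to $S^{k-1}$. With $\rho(x,\emptyset)=\infty$, put

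$$g_s(x)=2\rho(x,s)-\min\{1,\rho(x,K_s)\},\qquad R_s=\{x:g_s(x)\le0\},\qquad g=\min_sg_s.$$

If $x\in R_s\setminus s$, the point $x_s$ of $s$ nearest to $x$ is not in $K_s$. Thus $x-x_s$ is normal to $s$. Define $h$ on $R_s$ by $h=0$ on $s$ and

$$h(x)=|x-x_s|\;\alpha_s\big((x-x_s)/|x-x_s|\big)\quad\text{elsewhere.}$$

If $x\in R_s\cap R_{s'}$ with $s\ne s'$, then $2\rho(x,s)\le\rho(x,s')$ and $2\rho(x,s')\le\rho(x,s)$. So $x\in s\cap s'$, and the definitions agree. Extend $h$ from the closed set $\{g\le0\}=\bigcup R_s$ to $E^n$.

Now $\sigma(g,h)=K$. Since $g\to\infty$ at infinity, (A) applies. Since $g_s<0$ near each relative interior point of $s$, (B) applies.

*Proof of Lemma 1.* Necessity follows from (C), with $\phi=h/|h|$. Conversely, (A) and (B) apply to every $h$ of the kind described. One such map is $h(x)=\rho(x,K)\phi(x)$, extended by zero on $K$.

*Proof of Lemma 2.* Let $T$ be the mapping telescope of self-maps of $S^r$ of degrees $2,3,4,\dots$. We use the standard description of this rationalized sphere [15, 16]. For odd $r$ it is an Eilenberg–MacLane space $K(\mathbb Q,r)$. For even $r$ it is the homotopy fiber of the cup square $K(\mathbb Q,r)\to K(\mathbb Q,2r)$.

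Since $u^2=0$, in either case some map $Y\to T$ pulls a generator of $H^r(T)$ back to $u$. We may take $Y$ to be a finite complex. Its image then lies in a finite part of the telescope. That part deformation retracts onto a sphere $S^r$, on which the generator of $H^r(T)$ is nonzero.

*Proof of Theorem 3.* Let $X=E^n\setminus K$, and let $\omega$ generate $H^{k-1}(S^{k-1})$. Every meridian is a $(k-1)$-sphere. By Hopf's theorem, a map $\phi:X\to S^{k-1}$ is essential on a meridian exactly when $\phi^*\omega$ is nonzero on it.

If $K$ is a stable $k$-locus, take $\phi$ from Lemma 1 and write $\phi^*\omega=u_z$. Then $z$ has full support, and $u_z^2=\phi^*(\omega^2)=0$.

Conversely, let $z$ have full support and $\lambda(z)=0$. The space $X$ has the homotopy type of a finite complex. Lemma 2 gives $\phi$ with $\phi^*\omega=tu_z$ and $t\ne0$. This map is essential on every meridian, so Lemma 1 applies.

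For later use, write $S^n=E^n\cup\{\infty\}$ and note that

$$H^i(S^n\setminus K)\to H^i(E^n\setminus K)\ \text{ is an isomorphism for } i\le n-2.\tag{3}$$

*Proof of Corollary 3.1.* If $k$ is even, $u_z$ has odd degree, so its rational square is zero. If $n\le2k-2$, then $H_{n-2k+1}(K)=0$. In both cases $\lambda=0$. A vector space over $\mathbb Q$ is not a finite union of proper subspaces, so a cycle of full support exists as soon as each principal simplex occurs in some cycle. For a closed manifold this says that each component is orientable.

*Proof of Corollary 3.2.* Let $u_i$ be dual to $[M_i]$, and let $u=\sum z_iu_i$. Up to one common sign, $A_{li}=\langle u_i,[M_l]\rangle$ for $i\ne l$. Let $N_l$ be the boundary of a thin tube around $M_l$. These hypersurfaces form a basis of $H_{n-1}(X)$, and $n-1=2k-2$. So $u^2=0$ exactly when $u^2$ vanishes on every $N_l$.

On $N_l$ we have $u=z_lu_l+v$, where $v$ is pulled back from a class on $M_l$ with value $\pm(Az)_l$. For dimensional reasons $v^2=0$. Also $u_l^2=0$, because $u_l$ comes from $S^n\setminus M_l$ by (3), and $H^{n-1}(S^n\setminus M_l)\cong\tilde H_0(M_l)=0$. The classes have even degree, and $u_l$ has value $\pm1$ on the fibers of $N_l$. Integration over the fibers gives

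$$\langle u^2,[N_l]\rangle=\pm2z_l(Az)_l.$$

The assertion now follows from Theorem 3.

*Proof of Corollary 3.3.* Let $\nu$ be the normal bundle of the manifold $M$, let $N$ be its sphere bundle, and let $e$ be the Euler class of the tangent bundle along the fibers. Then $H^*(N)$ is free over $H^*(M)$ on $1$ and $e$, and $e^2=p_1(\nu)$.

If $z\ne0$, then $u_z$ restricts to $te+a$ with $t\ne0$ and $a\in H^2(M)$. Its square is $(t^2p_1(\nu)+a^2)+2tae$. If this vanishes, then $a=0$ and $p_1(\nu)=0$. By Hirzebruch's theorem the signature is $-\langle p_1(\nu),[M]\rangle/3$, which is then zero.

*Proof of Theorem 4.* Let $F=(F_1,\dots,F_p)$ be the given polynomials, and put $w=1/(1+|x|^2)$. On $X=E^n\setminus K$ define the bounded injective map

$$\Psi(x)=\big(w,\ wx,\ (wF_iF_j/|F|^2)_{i,j}\big),$$

and let $Y$ be the closure of its image.

Let $\tilde Y$ be $S^n$ cut open along $K$, so that its boundary is the normal sphere bundle and its interior is $S^n\setminus K$. As $x\to\infty$, $\Psi(x)\to0$. As $x$ approaches $x^0\in K$ in the unit normal direction $v$, $F/|F|$ tends to $DF(x^0)v/|DF(x^0)v|$. Since $DF(x^0)$ is injective on the normal space, $\Psi$ extends to a quotient map $\tilde Y\to Y$ that identifies precisely the antipodal points of each normal sphere. Thus $Y$ is homeomorphic to a closed smooth manifold, the blow-up of $S^n$ along $K$.

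Because $k$ is even, $S^{k-1}\to\mathbb RP^{k-1}$ induces an isomorphism on rational cohomology. The same follows for the map of bundles $\partial\tilde Y\to\partial\tilde Y/\pm$, and then for $\tilde Y\to Y$ by the five lemma. Let $z$ be a fundamental cycle of $K$. By (3), $u_z=\Psi^*u$ for some $u\in H^{k-1}(Y)$. This class has odd degree, so Lemma 2 gives $\phi:Y\to S^{k-1}$ such that $\phi\circ\Psi$ is essential on all meridians.

Choose a polynomial map $R$ with $|R-\phi|<1/2$ on $Y$, and put

$$h=|F|^{2a}\,w^{-b}\,R\circ\Psi,$$

with integers $a>\deg R$ and $b\ge\deg R$. Then $h$ is a polynomial map, its zero set is $K$, and $h/|h|$ is homotopic to $\phi\circ\Psi$. By the Łojasiewicz inequality at infinity, $|F|$ is bounded below by a power of $w$ for large $|x|$. So $|h|$ is bounded away from zero near infinity if $b$ is large, and Lemma 1 applies.

*Proof of Theorem 5.* For (a), compute a basis of the cycle space by Gaussian elimination and apply Corollary 3.1.

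For (b), first let $K$ be given. Triangulate a cube containing $K$ in its interior so that a subdivision of $K$ is a subcomplex. The simplices of the barycentric subdivision that miss $K$ form a deformation retract of $E^n\setminus K$, in which meridians are represented by boundaries of dual cells. The simplicial cup product therefore lets us compute the components $\lambda_j$ of $\lambda$ as rational quadratic forms on the cycle space. By Theorem 3, $K$ is a stable $k$-locus exactly when

$$\sum_j\lambda_j(z)^2+\Big(t\prod_sz_s-1\Big)^2=0$$

has a solution with $t$ rational and $z$ a rational cycle. Choosing a basis of cycles and clearing denominators gives the required polynomial.

The opposite reduction takes five steps. In Steps 2–4, $n=2k$.

*Step 1: bilinear equations.* Every rational number is a difference of two nonzero ones. So it suffices to treat an equation $\sum p_\alpha t^\alpha=0$, of degree at most $d\ge1$, in nonzero rational unknowns. Introduce unknowns $x_\alpha,y_\alpha$ for the multi-indices with $|\alpha|\le d$, and the equations

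$$x_\alpha y_\beta=x_{\alpha+\beta}\,y_0\quad(|\alpha+\beta|\le d),\qquad\sum p_\alpha x_\alpha y_0=0.$$

A solution in nonzero rationals can be scaled so that $x_0=y_0=1$. The first group of equations then says exactly that $x_\alpha=y_\alpha=t^\alpha$ for some $t$. It therefore suffices to encode the solvability, in nonzero rationals, of a system

$$\sum_{i,l=1}^N x_iy_l\,c_{il}=0,\tag{4}$$

where the $c_{il}$ are given rational vectors.

*Step 2: producing the products.* Let $C\subset E^k$ be a rational cube, and let $V=\{v_1,\dots,v_N\}$ consist of rational interior points. Triangulate, with rational vertices,

$$L_0=\partial(C\times C)\cup(V\times C)\cup(C\times V)\subset E^{2k}.$$

Its complement has two components. One is the exterior of $C\times C$, which has no cohomology in degrees $k-1$ and $2k-2$. The other is $W\times W$, where $W=(\operatorname{int}C)\setminus V$ has the homotopy type of a wedge of $N$ spheres $S^{k-1}$.

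Let $a_1,\dots,a_N$ be the basis of $H^{k-1}(W)$ dual to small spheres around the $v_i$. Since $k-1$ is even,

$$\Big(\sum_i x_i\,a_i\times1+\sum_l y_l\,1\times a_l\Big)^2=2\sum_{i,l} x_iy_l\,a_i\times a_l.$$

By the Künneth formula and duality, $H_k(L_0)$ has coordinates $(x,y)$, and $H_1(L_0)$ has a basis $\gamma_{il}$, such that

$$\lambda(x,y)=2\sum_{i,l} x_iy_l\,\gamma_{il}.$$

Evaluation on meridians shows that a cycle of class $(x,y)$ has weight $\pm x_i$ on each $k$-simplex of $\{v_i\}\times C$, and $\pm y_l$ on each $k$-simplex of $C\times\{v_l\}$.

Every other $k$-simplex lies in $\partial(C\times C)$ and is a face of a $(k+1)$-simplex. Adding a generic boundary makes all their weights nonzero. Thus $(x,y)$ is represented by a cycle using every $k$-simplex exactly when all $x_i$ and $y_l$ are nonzero.

Let $K_0$ be the $k$-skeleton of $L_0$. It is pure and connected, and $H_1(K_0)=H_1(L_0)$. By (2), the formula for $\lambda$ holds for every cycle on $K_0$ of class $(x,y)$.

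*Step 3: imposing the equations.* Let $\Theta$ be the linear map on $H_1(K_0)$ with $\Theta\gamma_{il}=c_{il}$. Choose finitely many closed edge paths whose classes span $\ker\Theta$, and attach a disc along each. For a path with cyclically indexed vertices $b_j$, use new vertices $w_j$ and $w$, and the triangles

$$b_jb_{j+1}w_j,\qquad b_{j+1}w_jw_{j+1},\qquad w_jw_{j+1}w.$$

This can be done inside $E^{2k}$. Add the new vertices one at a time; each addition forms a cone over a subcomplex of dimension at most 1. Choose its apex rational and outside the affine hulls of all sets $s\cup s'$, where $s,s'$ are simplices already placed and $\dim s\le1$. These hulls have dimension at most $k+2<2k$, so the choice is possible. The cone is then embedded, and it meets the earlier complex only in its base.

The resulting complex $K_1$ has $H_1(K_1)=H_1(K_0)/\ker\Theta$. It has the same $k$-cycles as $K_0$, since $k\ge3$.

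*Step 4: restoring purity.* Each new triangle $s$ is principal. Make it a face of a $(k+1)$-simplex $\Delta_s$ whose other vertices are rational and near the barycenter of $s$. If they are near enough, $\Delta_s$ meets $K_1$ and the other added simplices only within $s$. Put

$$K=K_1\cup\bigcup_s\partial\Delta_s,\qquad L=K_1\cup\bigcup_s\Delta_s.$$

Then $K$ is pure of dimension $k$, the complex $L$ deformation retracts onto $K_1$, and $H_1(K)=H_1(L)=H_1(K_1)$.

The $k$-cycles of $K$ are the sums $z=z^0+\sum t_s\,\partial\Delta_s$, with $z^0$ a cycle on $K_0$. Such a sum has full support exactly when $z^0$ does and all $t_s\ne0$. Since $z$ and $z^0$ are homologous in $L$, (2) shows that $\lambda(z)=0$ exactly when $\Theta\lambda(z^0)=0$. This is equation (4) for the class $(x,y)$ of $z^0$.

By Theorem 3, $K$ is a stable $k$-locus if and only if (4) is solvable in nonzero rationals. Each choice above can be found by search and checked in rational arithmetic, so the construction is effective.

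*Step 5: raising the dimension.* Let $n\ge2k$, and let $K\subset E^n$ be pure of dimension $n-k$. Its suspension

$$\Sigma K=\{((1-|t|)x,\,t):x\in K,\ |t|\le1\}\subset E^{n+1}$$

is pure of dimension $n+1-k$. We show that $\Sigma K$ is a stable $k$-locus exactly when $K$ is.

The part of the pair $(E^{n+1},\Sigma K)$ with $|t|<1$ is homeomorphic to $(E^n,K)\times(-1,1)$. So a meridian of $s$ is homotopic, off $\Sigma K$, to meridians of the two simplices over $s$. Restricting a map given by Lemma 1 to $t=0$ proves one implication.

Conversely, let $K$ be a stable $k$-locus, and take $z$ from Theorem 3. Since $2k-2\le n-2$, (3) shows that $u_z$ extends to $S^n\setminus K$ with square zero. Lemma 2 gives $\phi:S^n\setminus K\to S^{k-1}$ essential on all meridians. The map equal to $\phi(x/(1-|t|))$ for $|t|<1$, and to $\phi(\infty)$ for $|t|\ge1$, is continuous off $\Sigma K$ and satisfies Lemma 1. Induction on $n$ completes the proof.

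*Proof of Theorem 6.* If $\dim K>n-k$, both conditions fail. Otherwise $X=E^n\setminus K$ is connected and has the homotopy type of a finite complex of dimension at most $n-1\le2k-4$.

By Freudenthal's theorem, homotopy classes of maps from such a complex to $S^{k-1}$ correspond bijectively to its reduced stable cohomotopy group $\tilde\pi_S^{k-1}$. This applies to $X$ and to each meridian.

Alexander duality for stable homotopy [18] gives isomorphisms

$$\pi_S^k(E^n\setminus L,\ E^n\setminus K)\cong\pi^S_{n-k}(K,L),$$

natural in the subcomplex $L$. For $L=\emptyset$ the left side is $\tilde\pi_S^{k-1}(X)$. For $L=K_s$, excision identifies it with $\pi_S^k(D,\partial D)\cong\tilde\pi_S^{k-1}(\partial D)$, where $D$ is a normal disc of $s$. Thus restriction from $X$ to a meridian of $s$ corresponds to the map $\pi^S_{n-k}(K)\to\pi^S_{n-k}(K,K_s)$. The theorem now follows from Lemma 1.

*Proof of Corollary 6.1.* With $k=n-3$, the condition $n\le2k-3$ reads $n\ge9$. We may treat the components separately and add the resulting classes, so let the surface $K$ be connected.

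For a triangle $s$, the group $\pi_3^S(K,K_s)\cong\mathbb Z/2$ is generated by the class of $s$ composed with the stable Hopf map. The boundary of the class of $s$ lies in $\tilde\pi_1^S(K_s)\cong H_1(K_s;\mathbb Z)$. It is zero if $K$ is orientable, and twice another class if not. The stable Hopf map has order 2, so the generator has zero boundary and lifts to $\pi_3^S(K)$.

The collapses of a connected surface onto its various triangles agree up to homotopy and sign. The same lift therefore serves for every $s$, and Theorem 6 applies.
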